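# On the undecidability of extremality for two-dimensional maximal dual feasible functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extremality is the usual criterion for choosing among maximal dual feasible functions, and for piecewise linear functions of one variable it can be tested by computer. We prove that this ends with two variables. For every fixed $m\ge 2$, no algorithm decides whether a continuous, piecewise linear, maximal dual feasible function on $[0,1]^m$ with rational data is extreme. The problem is $\Pi^0_2$-complete, so neither extremality nor non-extremality always has a finite certificate. The same holds for continuous, piecewise linear, minimal functions with rational data in the Gomory–Johnson infinite group problem with two or more rows.

**Keywords:** Dual feasible functions; extremality; vector packing; infinite group problem; undecidability

## 1. Introduction

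Dual feasible functions turn item sizes into fast lower bounds for packing problems, see e.g. [Fekete, Schepers 2001]. For the $m$-dimensional vector packing problem their domain is the cube $[0,1]^m$ [Alves, de Carvalho, Clautiaux, Rietz 2014]. We write $\mathbf o$ for the zero vector, $\mathbf w$ for the all-ones vector and $\mathbf e_k$ for the unit vectors. Vectors are compared componentwise.

**Definition 1.** *A function $f:[0,1]^m\to[0,1]$ is a* vector packing dual feasible function (VP-DFF) *if $\sum_i\mathbf x^i\le\mathbf w$ implies $\sum_i f(\mathbf x^i)\le1$ for every finite family of points $\mathbf x^i\in[0,1]^m$. It is* maximal (VP-MDFF) *if no other VP-DFF dominates it pointwise. A VP-MDFF is* extreme *if it is not the midpoint of two different VP-MDFFs.*

Items of sizes $\mathbf l_i$ and demands $b_i$ need at least $\sum_i b_if(\mathbf l_i)$ bins. This bound is linear in $f$, so the midpoint of two functions never beats both of them. For that reason, [Rietz, Alves, de Carvalho, Clautiaux 2013] carried the notion of extremality over to $[0,1]^m$, and settled it for certain functions of the form $g(\mathbf u^\top\mathbf x)$. One would like to have a general criterion, at least for the following functions.

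**Definition 2.** *A function on $[0,1]^m$ is* rational piecewise linear *if it is affine on each closed simplex of a finite triangulation of the cube with rational vertices, and has rational values at these vertices. In particular, it is continuous. As an input to an algorithm, it is given by the triangulation and these values.*

In one variable such criteria exist. For the closely related infinite group problem of [Gomory, Johnson 1972] with one row, [Dey, Richard, Li, Miller 2010] characterized the extremality of rational piecewise linear functions by their restrictions to a sequence of finite grids. [Basu, Hildebrand, Köppe 2015] showed that one grid suffices, which gives an algorithm, and [Köppe, Wang 2017] adapted the automatic tests to dual feasible functions of one variable. For two rows, [Basu, Hildebrand, Köppe 2017] obtained an algorithm for the so-called diagonally constrained functions on the standard triangulation of the plane. The search for more general tests is surveyed in [Basu, Hildebrand, Köppe 2016].

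Here we show that no test for all rational piecewise linear functions of two variables exists, either for VP-MDFFs (Theorem 3) or for the group problem (Theorem 4). We also determine the exact degree of unsolvability. Recall that a property of an input $x$ is in $\Pi^0_2$ if it can be written as $\forall a\,\exists b\;R(x,a,b)$ with natural numbers $a,b$ and a decidable relation $R$. The negations of these properties form the class $\Sigma^0_2$. A property in $\Pi^0_2$ is *complete* if every property in $\Pi^0_2$ reduces to it by a computable map. It is then not in $\Sigma^0_2$, and in particular neither it nor its negation is recursively enumerable [Soare 1987].

Our starting point is an observation in the proof of Proposition 3 of [Rietz, Alves, de Carvalho, Clautiaux 2013]: if $2f=g+h$, then $g$ and $h$ are constant along every axis-parallel path on which $f$ is constant. In Section 2 we build continuous functions $f$ on the square whose level sets are connected by such paths. Their perturbations are functions of the value of $f$ alone, and the second dimension lets us prescribe the equations that these functions of one variable must satisfy. Section 3 encodes matrix products in such equations. Sections 4 and 5 contain the main theorems.

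## 2. Dual feasible functions with prescribed perturbations

The following characterization is Theorem 2 of [Rietz, Alves, de Carvalho, Clautiaux 2013].

**Theorem 1.** *A function $f:[0,1]^m\to[0,1]$ is a VP-MDFF if and only if it is superadditive, non-decreasing and symmetric, where symmetry means $f(\mathbf x)+f(\mathbf w-\mathbf x)=1$ for all $\mathbf x$.*

For a symmetric function, superadditivity is equivalent to
$$f(\mathbf x)+f(\mathbf y)+f(\mathbf z)\le1\quad\text{whenever }\mathbf x+\mathbf y+\mathbf z=\mathbf w.\tag{1}$$
A triple with equality in (1) is called *tight*.

For a VP-MDFF $f$, let $P(f)$ be the set of functions $p$ such that $f+\varepsilon p$ and $f-\varepsilon p$ are VP-MDFFs for some $\varepsilon>0$. Thus $f$ is extreme if and only if $P(f)=\{0\}$.

**Lemma 1.** *If $f$, $f+p$ and $f-p$ are VP-MDFFs, then the following hold:*

1. *$|p(\mathbf y)-p(\mathbf x)|\le f(\mathbf y)-f(\mathbf x)$ for $\mathbf x\le\mathbf y$. In particular, $p$ is Lipschitz if $f$ is.*
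2. *$p(\mathbf o)=0$, and $p(\mathbf w-\mathbf x)=-p(\mathbf x)$ for all $\mathbf x$.*
3. *$p(\mathbf x)+p(\mathbf y)+p(\mathbf z)=0$ for every tight triple of $f$.*

*Proof.* The inequality in point 1 is the monotonicity of $f\pm p$. For the Lipschitz property, compare two points through their componentwise minimum. Point 2 holds because every VP-MDFF is symmetric and vanishes at $\mathbf o$. Point 3 follows from (1) for $f\pm p$. □

The next definition describes the equations that will be prescribed. Let $\Delta:=\{\mathbf u\in[0,1]^3:u_1+u_2+u_3=1\}$.

**Definition 3.** *A* cell *is a non-empty set*
$$\{\mathbf u\in\Delta:\ u_k\in I_k\ (k=1,2,3),\ \ \kappa_1u_1+\kappa_2u_2+\kappa_3u_3=0\},$$
*where the $I_k\subseteq[0,1]$ are closed, possibly degenerate, intervals with rational endpoints and the $\kappa_k$ are rational, possibly all zero. For a finite union $E$ of cells, $V(E)$ is the space of Lipschitz functions $\Phi:[0,1]\to\mathbb R$ with $\Phi(0)=\Phi(1)=0$ and*
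$$\Phi(u_1)+\Phi(u_2)+\Phi(u_3)=0\quad\text{for all }\mathbf u\in E.$$
*These functions are extended to $[-1,1]$ by $\Phi(-u):=-\Phi(u)$.*

Every segment in $\Delta$ with rational endpoints is a cell, whatever its direction.

We now construct a function from $E=C_1\cup\dots\cup C_N$, where $N\ge1$. Let $I_{ik}$ and $\kappa_{ik}$ be the data of the cell $C_i$, scaled so that $|\kappa_{ik}|\le1/4$. Put
$$\delta:=100^{-N-2},\qquad L:=2/\delta,\qquad (s_{i1},s_{i2},s_{i3}):=100^i\,(1,3,-4).$$
The only non-empty sum of at most three numbers from $\{1,3,-4\}$ that vanishes is $1+3-4$. Hence three of the numbers $s_{ik}$, repetitions allowed, have sum zero only if they are $s_{i1},s_{i2},s_{i3}$ for one $i$. Every other sum of three has absolute value at least $100$.

For $u\in[0,1]$ define the curves
$$\gamma_{ik}(u):=\frac{\mathbf w}3+\delta\,(s_{ik}+\kappa_{ik}u)\binom{1}{-1}+\delta\Big(\frac13-u+\frac14\operatorname{dist}(u,I_{ik})\Big)\mathbf w .\tag{2}$$
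They lie in $(0.32,0.35)^2$, and both of their coordinates decrease with slope at most $-\delta/2$. Let $\alpha_{ik},\beta_{ik}:\mathbb R\to[0,1]$ be the inverse functions of the first and second coordinate, extended by $1$ to the left and by $0$ to the right. These functions are $L$-Lipschitz. Put
$$D_{ik}(\mathbf x):=\max\{\alpha_{ik}(x_1),\beta_{ik}(x_2)\}.$$
Then $D_{ik}(\gamma_{ik}(u))=u$, and $D_{ik}(\mathbf x)=u<1$ implies $\mathbf x\ge\gamma_{ik}(u)$.

Let $\theta:\mathbb R\to[0,1]$ interpolate linearly between $\theta(0)=1$, $\theta(1/(8L))=1/2$ and $\theta(0.05)=0$, and be constant to the left of $0$ and to the right of $0.05$. Define $D:[0,1]^2\to[-1,1]$ for $x_1\le1/2$ by
$$D(\mathbf x):=\min\Big\{\theta(x_1-0.45),\ \ \max\{\theta(x_1-0.38),\theta(x_2-0.2)\},\ \ \min_{i,k}D_{ik}(\mathbf x)\Big\},\tag{3}$$
and for $x_1\ge1/2$ by $D(\mathbf x):=-D(\mathbf w-\mathbf x)$. Both rules give $0$ for $x_1=1/2$. The steep piece of $\theta$ and the second term in (3) will matter only in Section 5. Finally, let
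$$f_E:=(1-D)/2 .$$
This function is rational piecewise linear, non-decreasing and symmetric, and it can be computed from the cells. It vanishes for $x_1\le0.32$.

The following lemma describes the triples in (1).

**Lemma 2.**

1. *Let $\mathbf x^1+\mathbf x^2+\mathbf x^3=\mathbf w$ and $u_k:=D(\mathbf x^k)$. Then either one of the $u_k$ equals $1$ and the other two have a non-negative sum, or $\mathbf u\in[0,1)^3$ and, after renumbering the points, there is an $i$ with*
$$u_1+u_2+u_3-1\ \ge\ \Big|\sum_k\kappa_{ik}u_k\Big|+\frac14\sum_k\operatorname{dist}(u_k,I_{ik}).\tag{4}$$
2. *$f_E$ is a VP-MDFF.*
3. *For every $\mathbf u\in E$ there is a tight triple of $f_E$ at which $D$ has the values $u_1,u_2,u_3$.*

*Proof.* 1. Since $\mathbf x^1\le\mathbf w-\mathbf x^2$, one has $u_1\ge D(\mathbf w-\mathbf x^2)=-u_2$, and likewise for the other pairs. This settles the case in which some $u_k$ equals $1$.

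Otherwise all three first coordinates exceed $0.32$, so all are below $0.36$. The first two terms in (3) equal $1$ there. Hence $u_k\in[0,1)$, and each $\mathbf x^k$ dominates the point with parameter $u_k$ on one of the curves (2). The sum of these three curve points has the form $\mathbf w+\delta A\,(1,-1)^\top+\delta B\,\mathbf w$ with $B\ge-2$. It is at most $\mathbf w$, so $|A|+B\le0$. Therefore the sum of the three numbers $s$ involved has absolute value at most $2+3/4$. The curves must then be $\gamma_{i1},\gamma_{i2},\gamma_{i3}$ for one $i$, and $|A|+B\le0$ becomes (4).

2. In both cases $u_1+u_2+u_3\ge1$, which is (1) for $f_E$.

3. For $\mathbf u\in C_i$, the points $\gamma_{ik}(u_k)$, $k=1,2,3$, have sum $\mathbf w$ and satisfy $D(\gamma_{ik}(u_k))\le u_k$. By point 1, the three values of $D$ sum to at least $1=u_1+u_2+u_3$. So equality holds throughout. □

The next lemma uses the shape of the level sets. It will be needed for Theorem 2 and again for Proposition 1.

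**Lemma 3.** *Let $p:[0,1]^2\to\mathbb R$ be Lipschitz, and constant on every horizontal or vertical segment on which $f_E$ is constant. If $p$ has properties 2 and 3 of Lemma 1 with $f=f_E$, then $p=\Phi\circ D$ for some $\Phi\in V(E)$.*

*Proof.* We first show that any two points of a level set $\{D=u\}$ are joined inside it by horizontal and vertical segments. By symmetry, let $u\ge0$.

If $D(\mathbf x)=1$, then $D=1$ on the whole rectangle between $\mathbf o$ and $\mathbf x$. If $D(\mathbf x)=0$, then $D=0$ on the horizontal segment from $\mathbf x$ to the line $x_1=1/2$, and also on that line.

Let $0<u<1$, so that the level set lies in $x_1<1/2$. The first term of (3) is at most $u$ on a half-plane $x_1\ge c$, where $0.45<c<0.5$. Every other term is at most $u$ on a quadrant $\mathbf c+\mathbb R^2_+$, whose corner lies in the open square to the left of that half-plane. Each term is smaller than $u$ exactly in the interior of its set. Thus the level set is a single staircase line. It runs from the upper edge of the square through the minimal corners to the line $x_1=c$, and then down to the lower edge.

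Hence $p=\Phi\circ D$ for a function $\Phi$ on $[-1,1]$. Property 2 shows that $\Phi$ is odd and $\Phi(1)=0$. One has $\Phi(\theta(t))=p(0.45+t,0)$ for $0\le t\le0.05$, and $\theta$ has a Lipschitz inverse on this interval, so $\Phi$ is Lipschitz. Property 3 and point 3 of Lemma 2 give the equations on $E$. □

**Theorem 2.** *For every non-empty finite union $E$ of cells, $f_E$ is a rational piecewise linear VP-MDFF on $[0,1]^2$, and $\Phi\mapsto\Phi\circ D$ is a linear bijection from $V(E)$ onto $P(f_E)$.*

*Proof.* By Lemmas 1–3, $f_E$ is a VP-MDFF and every element of $P(f_E)$ has the stated form. The map is injective because $D$ takes all values in $[-1,1]$.

Conversely, let $\Phi\in V(E)$ have Lipschitz constant $K$, and put $\psi(u):=u+\varepsilon\Phi(u)$. For small $|\varepsilon|$, the function $\psi$ is odd and non-decreasing with $\psi(1)=1$. So
$$(1-\psi\circ D)/2=f_E-\tfrac\varepsilon2\,\Phi\circ D$$
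is symmetric and non-decreasing with values in $[0,1]$. It remains to show $\sum_k\psi(u_k)\ge1$ in both cases of Lemma 2, point 1.

In the first case this follows from the listed properties of $\psi$. In the second case put $\sigma:=u_1+u_2+u_3-1\ge0$. By (4), the point $\mathbf u$ violates each linear constraint defining $C_i$ by at most $4\sigma$. By [Hoffman 1952], the distance from a point to a non-empty polyhedron is at most a constant times its largest constraint violation. So there are a constant $H$, depending only on the cells, and a point $\mathbf u'\in C_i$ with $\sum_k|u_k-u_k'|\le H\sigma$. Since $\sum_k\Phi(u'_k)=0$, one gets
$$\sum_k\psi(u_k)\ge1+\sigma-|\varepsilon|KH\sigma\ge1$$
as soon as $|\varepsilon|KH\le1$. □

## 3. Scaling equations and matrix products

Let $\mathcal L$ be the space of Lipschitz functions $\mathbb R\to\mathbb R$ that vanish outside $(0,1)$. For an interval $J=[a,b]\subseteq[0,1]$ with rational $a<b$, let $S_J$ be the compression onto $J$:
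$$(S_J\varphi)(t):=\varphi\Big(\frac{t-a}{b-a}\Big).$$

**Definition 4.** *A* scaling system *consists of finitely many equations in unknowns $\varphi_1,\dots,\varphi_n\in\mathcal L$. Each equation sets a rational linear combination of terms $S_J\varphi_i$ equal to zero.*

The following lemma shows that every such system can be expressed by cells.

**Lemma 4.** *From a scaling system one can compute a non-empty finite union $E$ of cells such that $V(E)$ is isomorphic to the solution space of the system. Under this isomorphism, each $\varphi_i$ is a rescaled restriction of $\Phi$ to an interval. Every $\Phi\in V(E)$ vanishes on $[1/2,1]$.*

*Proof.* Consider the two types of equations
$$\text{(A)}\quad\varphi_i+\varphi_j+\varphi_l=0,\qquad\qquad\text{(B)}\quad\varphi_i=-S_J\varphi_j ,$$
where indices in (A) may coincide. Type (A) can define the zero function, negatives and sums. After clearing denominators and adding unknowns that are uniquely determined by the old ones, we may therefore assume that all equations have one of these types.

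For each unknown choose an increasing rational affine map $\lambda_i:[0,1]\to(0.45,0.5)$, with pairwise disjoint images. For the $e$-th equation of type (A), define on $[0,1]$ the maps
$$\mu_{e1}(t):=\tfrac13+\eta(4e+t),\quad\mu_{e2}(t):=\tfrac13+\eta(4e+2+t),\quad\mu_{e3}(t):=\tfrac13-\eta(8e+2+2t).$$
Their sum is $1$. For a small rational $\eta>0$, the images of all the $\mu_{ek}$ are pairwise disjoint and lie in $(0.3,0.4)$. Let $Z$ be $[0,1]$ without the interiors of the images of all $\lambda_i$ and $\mu_{ek}$. It is a finite union of closed intervals and contains $[0,1/4]\cup[1/2,1]$.

First put $\Delta\cap Z^3$, a finite union of cells, into $E$. The resulting equations hold if $\Phi$ vanishes on $Z$, and they also force this:

- The triples $(0,\frac12,\frac12)$ and $(\frac14,\frac14,\frac12)$ give $\Phi(\frac14)=0$.
- The triples $(s,t,1-s-t)$ and $(0,s+t,1-s-t)$ show that $\Phi$ is additive on $[0,\frac14]$. Being continuous, it is linear there, hence zero.
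- The triples $(t,t,1-2t)$ then give $\Phi=0$ on $[\frac12,1]$, and the triples $(0,t,1-t)$ give $\Phi=0$ on the rest of $Z$.

So far, $\Phi$ corresponds to an arbitrary choice of the functions $\varphi_i:=\Phi\circ\lambda_i$ and $\Phi\circ\mu_{ek}$ in $\mathcal L$, each extended by zero. If $\lambda,\mu:[0,1]\to[0,1]$ are rational affine maps with $3/4\le\lambda+\mu\le1$, then the segment $(\lambda,\mu,1-\lambda-\mu)$ has its third coordinate in $Z$. Adding it to $E$ imposes exactly $\Phi\circ\lambda=-\Phi\circ\mu$. We call this *linking* $\lambda$ and $\mu$.

For the $e$-th equation (A), link $\lambda_i,\lambda_j,\lambda_l$ with $\mu_{e1},\mu_{e2},\mu_{e3}$, respectively, and add the segment $(\mu_{e1},\mu_{e2},\mu_{e3})$. This determines the functions $\Phi\circ\mu_{ek}$ and imposes (A).

For an equation (B) with $J=[a,b]$, link $t\mapsto\lambda_i(a+(b-a)t)$ with $\lambda_j$. Also add the triples $(0,t,1-t)$ with $t\in\lambda_i([0,a]\cup[b,1])$, which make $\varphi_i$ vanish outside $J$. This imposes exactly (B). □

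It is classical that the regularity of solutions of two-scale equations is governed by matrix products, see [Daubechies, Lagarias 1992]. The next lemma is the simple instance that we need. The *orbit* of a vector $\mathbf v$ under matrices $M_1,\dots,M_r$ is the set of all vectors $M_{j_1}\cdots M_{j_l}\mathbf v$ with $l\ge0$.

**Lemma 5.** *From rational $n\times n$ matrices $M_1,\dots,M_r$ and $\mathbf v\in\mathbb Q^n$ one can compute a scaling system whose solution space has dimension $1$ if the orbit of $\mathbf v$ is bounded, and dimension $0$ otherwise.*

*Proof.* Let $B:=r+1$. For $j=0,\dots,r$ put $\tau_j(t):=(j+t)/B$ and $S_j:=S_{\tau_j([0,1])}$. The unknowns are $\Lambda\in\mathcal L$ and $\boldsymbol\varphi\in\mathcal L^n$, and the equations are
$$2\Lambda=S_{[0,1/2]}\Lambda+2S_{[1/4,3/4]}\Lambda+S_{[1/2,1]}\Lambda,\tag{5}$$
$$B\boldsymbol\varphi=\mathbf v\,S_0\Lambda+\sum_{j=1}^rM_jS_j\boldsymbol\varphi.\tag{6}$$

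The hat function $\Lambda_0(t):=\max\{0,\min\{t,1-t\}\}$ solves (5), as one checks at the multiples of $1/4$. If $\Lambda$ is any solution, then $\Lambda-2\Lambda(1/2)\Lambda_0$ is a solution that vanishes on $\frac12\mathbb Z$. By (5) and induction, it vanishes on $2^{-l}\mathbb Z$ for all $l\ge1$. Hence $\Lambda=c\Lambda_0$ for some $c\in\mathbb R$.

Equation (6) now says that
$$B\boldsymbol\varphi(\tau_0t)=c\Lambda_0(t)\mathbf v,\qquad B\boldsymbol\varphi(\tau_jt)=M_j\boldsymbol\varphi(t)\qquad(1\le j\le r,\ 0\le t\le 1).$$
For every word $\omega=j_1\dots j_l$ over $\{1,\dots,r\}$ this gives
$$\boldsymbol\varphi(\tau_{j_1}\cdots\tau_{j_l}\tau_0t)=cB^{-l-1}\Lambda_0(t)\,M_{j_1}\cdots M_{j_l}\mathbf v .\tag{7}$$
So on the interval $G_\omega:=\tau_{j_1}\cdots\tau_{j_l}\tau_0([0,1])$, the function $\boldsymbol\varphi$ is a hat with slopes $\pm cM_{j_1}\cdots M_{j_l}\mathbf v$. These intervals have disjoint interiors and total length $\sum_{l\ge0}r^lB^{-l-1}=1$. Their union is thus dense in $[0,1]$, and $c$ determines $\boldsymbol\varphi$. If $c\ne0$, the Lipschitz property forces the orbit to be bounded.

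Conversely, let the orbit be bounded. Define $\boldsymbol\varphi$ by (7) on the $G_\omega$ and by zero elsewhere. It is a sum of hats with non-overlapping supports and bounded slopes, so it lies in $\mathcal L^n$. It satisfies (6), because the right-hand side of (6) reproduces each of these hats exactly once, multiplied by $B$. □

[Blondel, Tsitsiklis 2000] proved that the boundedness of matrix products is undecidable. We need a version for orbits at the second level of the arithmetical hierarchy, and give a direct proof. It uses the well-known evaluation of polynomials by matrix products, see [Salomaa, Soittola 1978]. Here $\mathbb N$ contains $0$.

**Lemma 6.** *From a polynomial $F\in\mathbb Z[n_1,\dots,n_k]$ one can compute rational matrices $M_1,\dots,M_{k+1}$ and a rational vector $\mathbf v$ such that the orbit of $\mathbf v$ is bounded if and only if the set*
$$W(F):=\{n_1:\ \mathbf n\in\mathbb N^k,\ F(\mathbf n)=0\}$$
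*is finite.*

*Proof.* Let $Q:=1+n_1F^2$, and let $d\ge1$ bound its degree. Let $\mathbf m(\mathbf n)$ be the vector of all monomials of degree at most $d$. By the binomial theorem there are integer matrices $T_j$ with $T_j\mathbf m(\mathbf n)=\mathbf m(\mathbf n+\mathbf e_j)$.

Let $R$ be $2^d$ times the sum of the absolute values of the coefficients of $Q$, and write $|\mathbf n|:=\sum_jn_j$. For all $\mathbf n\in\mathbb N^k$, the number $Q(\mathbf n)$ and all entries of $\mathbf m(\mathbf n)$ are at most $R^{|\mathbf n|}$. For $\mathbf n=\mathbf o$ this holds because $Q(\mathbf o)=1$. Otherwise it holds because every monomial is at most $|\mathbf n|^d\le2^{d|\mathbf n|}$.

For $y\in\mathbb Q$ consider the vectors
$$\mathbf s(y,\mathbf n):=\big(y,\ \ 1,\ \ yR^{-|\mathbf n|}\mathbf m(\mathbf n),\ \ R^{-|\mathbf n|}\mathbf m(\mathbf n)\big),\qquad\mathbf v:=\mathbf s(0,\mathbf o).$$
For $j\le k$, let $M_j$ keep the first two entries and multiply each of the last two blocks by $T_j/R$. Then $M_j\mathbf s(y,\mathbf n)=\mathbf s(y,\mathbf n+\mathbf e_j)$. The number
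$$y':=y+R^{-|\mathbf n|}\big(n_1-yQ(\mathbf n)\big)$$
is a fixed linear form in $\mathbf s(y,\mathbf n)$. Hence there is a rational matrix $M_{k+1}$ with $M_{k+1}\mathbf s(y,\mathbf n)=\mathbf s(y',\mathbf o)$ for all $y$ and $\mathbf n$.

The orbit consists of vectors $\mathbf s(y,\mathbf n)$, and it is bounded if and only if the values of $y$ in it are bounded. Now
$$y'=(1-\nu)\,y+\nu\,\frac{n_1}{Q(\mathbf n)},\qquad\text{where }\nu:=R^{-|\mathbf n|}Q(\mathbf n)\in(0,1].$$
The quotient $n_1/Q(\mathbf n)$ equals $n_1$ if $F(\mathbf n)=0$, and lies in $[0,1)$ otherwise. If $W(F)$ is finite, then $y$ therefore stays between $0$ and the maximum of $W(F)\cup\{1\}$.

On the other hand, let $F(\mathbf n)=0$. Repeatedly counting up to $\mathbf n$ and then applying $M_{k+1}$ makes $y$ converge to $n_1$. So the orbit is unbounded if $W(F)$ is infinite. □

## 4. Extremality for vector packing problems

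Whether a rational piecewise linear function is a VP-MDFF is decidable, since the conditions of Theorem 1 amount to finitely many linear programs. Extremality behaves differently.

**Theorem 3.** *For every fixed $m\ge2$, it is $\Pi^0_2$-complete, and in particular undecidable, whether a given rational piecewise linear VP-MDFF on $[0,1]^m$ is extreme.*

*Proof.* *Hardness.* It is $\Pi^0_2$-complete whether a given Turing machine accepts infinitely many natural numbers [Soare 1987]. By the theorem of Davis, Putnam, Robinson and Matiyasevich, one can compute from the machine a polynomial $F$ such that $W(F)$ is the accepted set [Matiyasevich 1993]. Apply Lemmas 6, 5 and 4 in turn to obtain $E$. By Theorem 2,
$$f_E\text{ is extreme}\iff V(E)=\{0\}\iff W(F)\text{ is infinite}.\tag{8}$$
For $m>2$ use the VP-MDFF $\mathbf x\mapsto f_E(x_1,x_2)$. By point 1 of Lemma 1, its perturbations do not depend on $x_3,\dots,x_m$. So it is extreme if and only if $f_E$ is.

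*Membership in $\Pi^0_2$.* Let $\Gamma_q:=[0,1]^m\cap\frac1q\mathbb Z^m$. We claim that $f$ is not extreme if and only if there are a rational point $\bar{\mathbf x}$ and a rational $\varepsilon>0$ with the following property:

> For every $q$ with $\bar{\mathbf x}\in\Gamma_q$ there is a $p_q:\Gamma_q\to\mathbb R$ with $p_q(\bar{\mathbf x})\ge\varepsilon$, such that $f\pm p_q$ have values in $[0,1]$ and satisfy the conditions of Theorem 1 on $\Gamma_q$.

For given $\bar{\mathbf x}$, $\varepsilon$ and $q$, this is the solvability of a rational linear system. The claim therefore puts non-extremality in $\Sigma^0_2$.

If $f\pm p$ are VP-MDFFs with $p\ne0$, then $p$ is continuous by Lemma 1. So $p$ or $-p$ is positive at a rational point, and its restrictions serve as the $p_q$.

Conversely, the functions $p_q$ are uniformly bounded, and uniformly Lipschitz by the proof of Lemma 1. A subsequence of $(p_{q!})$ converges at all rational points. The limit extends to a Lipschitz function $p$ on the cube with $p(\bar{\mathbf x})\ge\varepsilon$. By continuity, $f\pm p$ satisfy the conditions of Theorem 1. □

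**Remark.** Let $T(f,q)$ be any decidable property, for instance the extremality of the restriction of $f$ to a grid that is computed from $f$ and $q$. The statements "$T(f,q)$ for some $q$", "for all $q$" and "for all sufficiently large $q$" all lie in $\Sigma^0_2$. By Theorem 3, none of them characterizes extremality on the square. Likewise, every sound proof system with mechanically checkable proofs fails to prove extremality for some extreme function, and fails to prove non-extremality for some non-extreme one.

The following example shows that replacing a non-extreme function by its components can force one to leave the piecewise linear class.

**Example 1.** *Take $n=r=1$, $M_1=1$ and $\mathbf v=1$ in Lemma 5. The non-zero solutions have a hat on each interval $[1-2^{-l},1-2^{-l-1}]$, $l\ge0$. For the resulting $E$, the space $P(f_E)$ is thus spanned by one function $p$, which has infinitely many kinks on the lower edge of the square.*

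*The VP-MDFFs of the form $f_E+tp$ make up a closed segment with $f_E$ in its interior. Every perturbation of an endpoint is also a perturbation of $f_E$, hence a multiple of $p$, hence zero. So $f_E$ is a convex combination of two uniquely determined extreme functions. Neither of them is piecewise linear, and $f_E$ is not the midpoint of any two different piecewise linear VP-MDFFs.*

## 5. Extension to the infinite group problem

Let $\mathbf b\in\mathbb Q^k\setminus\mathbb Z^k$. By the theorem of Gomory and Johnson, the *minimal* valid functions of the $k$-row infinite group problem are exactly the $\mathbb Z^k$-periodic subadditive functions $\pi:\mathbb R^k\to\mathbb R_+$ with $\pi(\mathbf o)=0$ and $\pi(\mathbf x)+\pi(\mathbf b-\mathbf x)=1$ for all $\mathbf x$. A minimal function is *extreme* if and only if it is not the midpoint of two different minimal functions. For both facts see [Basu, Hildebrand, Köppe 2016]. We call $\pi$ rational piecewise linear if its restriction to the unit cube is.

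We take $k=2$ and $\mathbf b=(1/2,1/2)^\top$, and stretch the plane by the factor $2$. The period lattice is then $2\mathbb Z^2$ and the right-hand side is $\mathbf w$. For $t\in\mathbb R$ put $\hat t:=\operatorname{dist}(t,2\mathbb Z)\in[0,1]$, and apply this to vectors componentwise.

In one variable, subtracting a superadditive function from a linear one is a known source of group functions [Aráoz, Evans, Gomory, Johnson 2003], [Köppe, Wang 2017]. The following lemma combines this idea with the folding $\mathbf x\mapsto\hat{\mathbf x}$.

**Lemma 7.** *Let $L\ge10$, and let $g$ be a VP-MDFF on $[0,1]^2$ such that*

1. *$g$ is $2L$-Lipschitz in each variable;*
2. *$g(\mathbf y)$ does not change when a coordinate $y_k\le0.1$ is replaced by $0$.*

*Then the following function is minimal:*
$$\pi_g(\mathbf x):=\frac{L(\hat x_1+\hat x_2)-g(\hat{\mathbf x})}{2L-1}.$$

*Proof.* The function is periodic and vanishes at $\mathbf o$. It is non-negative, because $g=0$ on $[0,0.1]^2$ and $L(y_1+y_2)\ge1$ on the rest of the square. It is symmetric, because $\widehat{1-t}=1-\hat t$. Subadditivity is therefore equivalent to $\pi_g(\mathbf x)+\pi_g(\mathbf y)+\pi_g(\mathbf z)\ge1$ for $\mathbf x+\mathbf y+\mathbf z=\mathbf w$.

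In each coordinate $k$, some signed sum $\pm\hat x_k\pm\hat y_k\pm\hat z_k$ is an odd integer. So either the three numbers have sum $1$, in which case we put $t_k:=0$, or one of them equals some $t_k>0$ and the other two have sum $1+t_k$. In both cases their total is $1+2t_k$. We have to show
$$g(\hat{\mathbf x})+g(\hat{\mathbf y})+g(\hat{\mathbf z})\le1+2L(t_1+t_2).$$

If some $t_k\ge0.1$, the right-hand side is at least $3$. Otherwise, for each $k$ with $t_k>0$, replace the entry $t_k$ by $0$ and lower one of the other two entries by $t_k$. This is possible since both are at least $t_k$. The first change does not affect $g$, and the second lowers it by at most $2Lt_k$. The three new points have sum $\mathbf w$, so (1) completes the proof. □

**Proposition 1.** *Let $E$ be obtained from Lemma 4, and let $f:=f_E$ and $L$ be as in Section 2. Then $\pi:=\pi_f$ is minimal, and it is extreme if and only if $V(E)=\{0\}$.*

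*Proof.* The slopes of $D$ along the axes have absolute value at most $4L$, and at most $L$ where $|D|<1/2$. By (3) and symmetry, $D$ does not change when a coordinate $y_k\le0.1$ is replaced by $0$. So Lemma 7 applies to $f$.

Let $0\ne\Phi\in V(E)$. Since $\Phi\circ D$ vanishes where $|D|\ge1/2$, the VP-MDFFs $f\pm\varepsilon\,\Phi\circ D$ also satisfy the assumptions of Lemma 7 for small $\varepsilon>0$. They give two different minimal functions with midpoint $\pi$.

Now let $V(E)=\{0\}$. Let $\pi'$ be a minimal function such that
$$\pi(\mathbf x)+\pi(\mathbf y)=\pi(\mathbf x+\mathbf y)\ \Longrightarrow\ \pi'(\mathbf x)+\pi'(\mathbf y)=\pi'(\mathbf x+\mathbf y).\tag{9}$$
This holds whenever $\pi$ is the midpoint of $\pi'$ and another minimal function. We show that $\pi'=\pi$.

For a sign vector $\sigma\in\{\pm1\}^2$ and $\mathbf y\in[0,1]^2$, write $\sigma\mathbf y:=(\sigma_1y_1,\sigma_2y_2)^\top$ and $q_\sigma(\mathbf y):=\pi'(\sigma\mathbf y)$. By (9), $q_\sigma$ is additive on every pair of points on which $f$ is additive. In particular it is additive and bounded on $[0,0.1]^2$, hence linear there. Its $k$-th coefficient is the slope of $\pi'$ at $\mathbf o$ in the direction $\sigma_k\mathbf e_k$, which we denote by $c_k^{\sigma_k}$. Thus $\pi'(\mathbf x)=O(\|\mathbf x\|)$ near $\mathbf o$, and subadditivity makes $\pi'$ Lipschitz.

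Put
$$\lambda_\sigma:=1-c_1^{\sigma_1}-c_2^{\sigma_2},\qquad p(\mathbf y):=q_\sigma(\mathbf y)-c_1^{\sigma_1}y_1-c_2^{\sigma_2}y_2-\lambda_\sigma f(\mathbf y).$$
The function $p$ is Lipschitz, is additive wherever $f$ is, and vanishes on $[0,0.1]^2$. Steps of length at most $0.1$ show that it is constant on every horizontal or vertical segment on which $f$ is constant. Moreover $p(\mathbf w)=0$, because $q_\sigma(\mathbf w)=\pi'(\mathbf w)=1$. Together with additivity, this gives properties 2 and 3 of Lemma 1. Lemma 3 yields $p=0$, that is,
$$q_\sigma(\mathbf y)=c_1^{\sigma_1}y_1+c_2^{\sigma_2}y_2+\lambda_\sigma f(\mathbf y).\tag{10}$$

It remains to determine the coefficients. Let $t:=1/(8L)$. Take $\mathbf y=(0.45,0)^\top$ for $k=1$ and $\mathbf y=(0.44,0.2)^\top$ for $k=2$. By (3), $f(\mathbf y+t\mathbf e_k)-f(\mathbf y)=2Lt$ in both cases. Hence
$$\pi\big(\sigma(\mathbf y+t\mathbf e_k)\big)+\pi(-\sigma_kt\,\mathbf e_k)=\pi(\sigma\mathbf y).$$
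By (9) and (10), it follows that $c_k^++c_k^-+2L\lambda_\sigma=0$ for all $\sigma$ and $k$. So $\lambda_\sigma=\lambda$ does not depend on $\sigma$. The definition of $\lambda_\sigma$ then gives $c_k^+=c_k^-=-L\lambda$ and $\lambda=1+2L\lambda$. Therefore $\lambda=-1/(2L-1)$, and (10) says that $\pi'=\pi$ on $[-1,1]^2$. By periodicity this holds everywhere. □

**Theorem 4.** *For every fixed $k\ge2$ and $\mathbf b=(1/2,1/2,0,\dots,0)^\top$, it is $\Pi^0_2$-complete whether a given rational piecewise linear minimal function of the $k$-row infinite group problem is extreme.*

*Proof.* For $k=2$, hardness follows from (8) and Proposition 1 after undoing the stretching. For $k>2$, use the same function of the first two variables. If it is the midpoint of two minimal functions, then both vanish on $\{\mathbf o\}\times\mathbb R^{k-2}$. By subadditivity they depend only on the first two variables, so extremality is unchanged.

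Membership in $\Pi^0_2$ follows from the grid argument of Theorem 3, applied to the finite groups $\frac1q\mathbb Z^k/\mathbb Z^k$ with even $q$ and to the conditions for minimality. Only the uniform Lipschitz bound needs a new reason. If $\pi'=\pi+p$ and $\pi-p$ satisfy these conditions, on a grid or on $\mathbb R^k$, then $0\le\pi'\le2\pi$. By subadditivity,
$$|\pi'(\mathbf x)-\pi'(\mathbf y)|\le2\max\{\pi(\mathbf x-\mathbf y),\pi(\mathbf y-\mathbf x)\},$$
and $\pi$ is Lipschitz with $\pi(\mathbf o)=0$. □

**Remark.** The Facet Theorem states that a minimal function $\pi$ is a facet if it is the only minimal function $\pi'$ satisfying (9), and every facet is extreme [Basu, Hildebrand, Köppe 2016]. The proof of Proposition 1 therefore also shows that recognizing the facets among the rational piecewise linear two-row functions is $\Pi^0_2$-hard.

## 6. Conclusions

For continuous piecewise linear functions with rational data, maximality is decidable in every dimension, while extremality is $\Pi^0_2$-complete on $[0,1]^m$ for every $m\ge2$. Together with the one-row algorithm of [Basu, Hildebrand, Köppe 2015], Theorem 4 shows that the group problem has an extremality test for this class of functions exactly when there is one row.

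The reason is that the second dimension allows tight triples to impose equations with rescaled arguments. Whether such equations have a non-zero Lipschitz solution depends on infinitely many scales at once. Our functions have edges in many directions, so the results do not exclude tests for special triangulations or for special families such as $g(\mathbf u^\top\mathbf x)$. They show that every algorithmic criterion needs some restriction on the functions it covers.
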